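# Universal black-box methods below the Hölder complexity bounds for sums of ridge functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study black-box minimization of sums of convex functions of linear forms, such as least absolute deviations and the hinge loss. The oracle returns only the value and a subgradient of the whole sum. We present a randomized method that solves every Lipschitz-continuous problem of this type in $\tilde O(\epsilon^{-(1+\sqrt{17})/4})=O(\epsilon^{-1.281})$ oracle calls, in place of the classical $O(\epsilon^{-2})$. The bound depends neither on the dimension nor on the number of terms. For sums of powers of degree $1+\nu$, the same method improves the exponent $2/(1+3\nu)$ of the Universal Fast Gradient Method for every $\nu\in[0,1)$. It needs no parameter of the objective function.

**Keywords** Convex optimization · Black-box methods · Complexity bounds · Ridge functions · Level methods

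**Mathematics Subject Classification** 90C25 · 90C60 · 68Q25

## 1 Introduction

**Motivation** Let the gradient of a convex function be Hölder continuous with exponent $\nu\in[0,1]$ and constant $M_\nu$. Nesterov's Universal Fast Gradient Method [15] finds an $\epsilon$-solution, without knowing these parameters, in

$$O\Big(\big(M_\nu R^{1+\nu}/\epsilon\big)^{\frac{2}{1+3\nu}}\Big)\tag{1.1}$$

iterations, where $R$ is the distance to a solution. In large dimension, this exponent is optimal for the whole Hölder class [13], even for randomized methods [3].

However, many applications have a special form: the objective is a sum of *ridge functions*, each depending on one linear form. For sums of terms $|\langle a_i,x\rangle-b_i|^{1+\nu}$, the smoothing technique [14] reduces the exponent to $1/(1+\nu)$. To apply it, one must modify the individual terms, and in [15] such gains are attributed to leaving the black-box model. Yet the experiments of [15] show that a black-box method is sometimes much faster than (1.1) predicts. This raises a question. Can a method profit from a structure that it is not allowed to see?

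We prove that it can. For these objectives, we obtain the bound

$$\tilde O\Big(\big(M_\nu R^{1+\nu}/\epsilon\big)^{\frac{\chi_\nu}{1+\nu}}\Big),\qquad \chi_\nu=\frac{1-3\nu+\sqrt{17+10\nu+9\nu^2}}{4},\tag{1.2}$$

on the *total* number of oracle calls. Here the norm is Euclidean, $R$ is the radius of the feasible set, and $M_\nu$ is taken over the whole space. Theorem 2 also covers other norms and composite problems. For $\nu=0$, the terms may be arbitrary convex Lipschitz functions of one linear form. The exponents of $1/\epsilon$ compare as follows.

| $\nu$ | $0$ | $1/4$ | $1/2$ | $3/4$ |
|---|---|---|---|---|
| Black box, bound (1.1) | 2 | 1.143 | 0.800 | 0.615 |
| Black box, bound (1.2) | 1.281 | 0.946 | 0.737 | 0.598 |
| Smoothing, with access to the terms | 1 | 0.800 | 0.667 | 0.571 |

To our knowledge, no dimension-free black-box improvement of the exponent in (1.1) has been published for this class. The closest approach is randomized smoothing [6], refined in [4] by means of local variation of subgradients. It reduces the number of parallel rounds, but its worst-case number of subgradients remains of order $\epsilon^{-2}$. The method of [5] for decomposable problems calls the terms separately, and its complexity grows with their number. Other recent improvements rely on growth conditions [8] or on a mismatch between the feasible set and a known norm [11].

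Our construction has three steps.

1. We average the subgradients at $K$ equidistant points of a segment. Its direction is a sum of previous steps with random signs. This splits each kink of the objective into $K$ small ones.
2. We show that the error caused by the small kinks is at most of order $1/K$ times the average *function residual* at the auxiliary points of the fast gradient scheme. This is the main observation of the paper.
3. We keep these residuals small by applying the same method recursively. The number $\chi_\nu$ is the fixed point of this recursion.

We use the localization sets of level methods [1,10] and their acceleration by Lan [9]. As in [2,15], nonsmoothness is treated as an error in the analysis of a smooth scheme.

**Contents** Section 2 introduces the problem class, and Sect. 3 proves three estimates for a single term. In Sect. 4 we present the Segment Gradient Method, which improves any given minimization procedure. In Sect. 5 we iterate it and obtain the universal method. Section 6 gives a lower bound of order $1/\epsilon$ for $\nu=0$. We do not know whether (1.2) is optimal.

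**Notation** We denote by $E$ a finite-dimensional space with norm $\|\cdot\|$, by $E^*$ its dual, and by $\mathbf E$ the expectation. Throughout,

$$\nu\in[0,1),\qquad p=1+\nu,\qquad \varphi(t)=|t|^p/p,\qquad A_k=k(k+1)/2 .$$

The letter $C$ denotes constants depending only on $\nu$, which may change from line to line. For a convex function $f$ with a subgradient $\nabla f(x)$, put

$$\ell_x(y)=f(x)+\langle\nabla f(x),y-x\rangle,\qquad f[x;h]=f(x+h)+f(x-h)-2f(x).$$

Since $f(x-th)\ge\ell_x(x-th)$, and $f[x;th]$ is nondecreasing in $t\geq 0$, we have

$$f(x+th)-\ell_x(x+th)\le f[x;h],\qquad 0\le t\le1.\tag{1.3}$$

## 2 Sums of ridge functions

Our problem is

$$\tilde f^*=\min_{x\in Q}\big[\tilde f(x)=f(x)+\Psi(x)\big].\tag{2.1}$$

The compact convex set $Q$ and the closed convex function $\Psi:Q\to\mathbb R$ are known. The convex function $f:E\to\mathbb R$ is given by an oracle, which returns $f(x)$ and an arbitrary subgradient at any $x\in E$. We fix a solution $x^*$.

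Let $d$ be a continuous prox-function on $Q$, strongly convex with parameter one. Let $\min_Qd=d(x_0)=0$ and $D=\max_Q d$.

**Definition 1** We write $f\in\mathcal R_\nu(M)$ if, up to an affine function,

$$f(x)=M\int\big[\varphi(\langle c,x\rangle-b)-\varphi(b)\big]\,d\mu(c,b),$$

where the integral converges absolutely and $\mu$ is a probability measure on $E^*\times\mathbb R$ such that

$$\int\langle c,h\rangle^2d\mu\le\|h\|^2,\qquad h\in E.\tag{2.2}$$

Condition (2.2) is the operator norm bound used in smoothing. Our methods know none of $\nu$, $M$, $\mu$. In the Euclidean case, $M$ can be replaced by the usual Hölder constant. The proof is Maurey's change of density [12].

**Lemma 1** *Let the norm be Euclidean, and let*

$$0<M_\nu=\sup_{x\ne y}\frac{\|\nabla f(x)-\nabla f(y)\|}{\|x-y\|^\nu}<\infty .$$

*Assume that, up to an affine function, one of the following holds:*

*(a) $\nu=0$ and $f(x)=\sum_{i=1}^m f_i(\langle a_i,x\rangle)$ with convex $f_i:\mathbb R\to\mathbb R$;*

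*(b) $f(x)=\sum_{i=1}^m\varphi(\langle a_i,x\rangle-b_i)$.*

*Then $f\in\mathcal R_\nu(2M_\nu)$.*

*Proof* We may drop the affine terms. In case (a), each $f_i$ has bounded slopes, since along any line all terms have nondecreasing slopes and their sum is bounded. Hence $f_i(t)=\frac12\int(|t-b|-|b|)f_i''(db)$ up to an affine function, with a finite measure $f_i''$. Thus, after rescaling, in both cases

$$f(x)=\sum_i\int\big[\varphi(\langle a_i,x\rangle-b)-\varphi(b)\big]d\mu_i(b)$$

with probability measures $\mu_i$.

As $t\to\infty$, the quantity $t^{-\nu}\langle\nabla f(th)-\nabla f(-th),h\rangle$ tends to $2\sum_i|\langle a_i,h\rangle|^p$. Therefore $\sum_i|\langle a_i,h\rangle|^p\le M_\nu\|h\|^p$. Averaging this over a centered Gaussian vector $h$ with covariance $X$ of unit trace, we get

$$\sum_i\langle a_i,Xa_i\rangle^{p/2}\le\tfrac\pi2M_\nu .$$

Let $q$ range over positive probability vectors. By the minimax theorem and Hölder's inequality,

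$$\inf_q\max_X\sum_iq_i^{1-2/p}\langle a_i,Xa_i\rangle=\max_X\Big(\sum_i\langle a_i,Xa_i\rangle^{p/2}\Big)^{2/p}<(2M_\nu)^{2/p}.$$

Take $q$ for which the maximum is below this bound. Define $\mu$ by choosing $i$ with probability $q_i$, drawing $b$ from $\mu_i$, and multiplying $(a_i,b)$ by $(2M_\nu q_i)^{-1/p}$. □

*Example 1* Case (a) includes least absolute deviations, quantile regression, the hinge loss, and support functions of zonotopes. Case (b) includes $\ell_p$-regression and, with $\nu=\frac12$, the dual gas network problem of [15, Example 1]. The Steiner objective $\sum_{i=1}^m\|x-a_i\|$ from [15, Sect. 5] belongs to $\mathcal R_0(m\sqrt{\pi/2})$, since $\|h\|=\sqrt{\pi/2}\,\mathbf E|\langle c,h\rangle|$ for a standard Gaussian $c$.

The residual of a sum splits into nonnegative residuals of its terms. For a pair $(c,b)$, write $r(x)=\langle c,x\rangle-b$ and $u^*=r(x^*)$.

**Lemma 2** *Let $f\in\mathcal R_\nu(M)$. There is a measurable choice of $\sigma=\sigma(c,b)\in\partial\varphi(u^*)$ such that the nonnegative convex functions*

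$$\psi(u)=\varphi(u)-\varphi(u^*)-\sigma(u-u^*)\tag{2.3}$$

*satisfy*

$$M\int\psi(r(v))\,d\mu\le\tilde f(v)-\tilde f^*,\qquad v\in Q.\tag{2.4}$$

*Proof* By optimality of $x^*$, some $g^*\in\partial f(x^*)$ satisfies $\langle g^*,v-x^*\rangle+\Psi(v)\ge\Psi(x^*)$ on $Q$. Up to the gradient of the affine part, $\partial f(x^*)$ is the set of all integrals $M\int\sigma c\,d\mu$ with $\sigma\in\partial\varphi(u^*)$. Indeed, this set is convex and compact, and its support function is the directional derivative at $x^*$.

Choose $\sigma$ representing $g^*$. Then the left-hand side of (2.4) equals $f(v)-f(x^*)-\langle g^*,v-x^*\rangle$, which is at most $\tilde f(v)-\tilde f^*$. □

## 3 Estimates for a single term

For an integer $K\ge1$, let $t_j=(2j-1-K)/K$, $j=1,\dots,K$. These points lie in $[-1,1]$, have spacing $2/K$, and sum to zero. Below, expressions containing a factor $\delta^2$ are taken to be zero when $\delta=0$.

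**Lemma 3** *Let $X,W,\delta\in\mathbb R$ and $m=|W|+|\delta|$. Then $\varphi[X;\delta]\le2|\delta|^p$, and*

$$\frac1K\sum_{j=1}^K\varphi[X+t_jW;2\delta]\le8\delta^2m^{\nu-1}+\frac4K|\delta|^p\,\mathbf 1\{|X|<3m\}.\tag{3.1}$$

*Proof* Fix $h>0$ and put $g(t)=\varphi[t;h]$. This function is even, and it is nonincreasing for $t>0$. For $t>h$ this follows from concavity of $\varphi'$ on the positive axis. For $0<t<h$ we have $g'(t)=(h+t)^\nu-(h-t)^\nu-2t^\nu\le0$. Hence $g\le g(0)=2h^p/p$, which proves the first claim.

Now take $h=2|\delta|$, so that $g\le4|\delta|^p$. There are three cases.

If $|W|<|\delta|$, then $4|\delta|^p\le8\delta^2m^{\nu-1}$, and (3.1) follows.

If $|X|\ge3m$, every interval $[X+t_jW-h,\,X+t_jW+h]$ is at distance at least $m$ from zero. On these intervals $\varphi''\le m^{\nu-1}$, so each term is at most $4\delta^2m^{\nu-1}$.

In the remaining case $|W|\ge m/2$ and $|X|<3m$. Remove a grid point $X+t_jW$ at which $g$ is largest. Match each other grid point with the adjacent gap on the side of the removed point. By unimodality, $g$ is at least as large on this gap as at the matched point. So the average in (3.1) is at most

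$$\frac4K|\delta|^p+\frac1{2|W|}\int_{X-|W|}^{X+|W|}g(t)\,dt .$$

The function $g$ is the convolution of the measure $\varphi''$ with $(h-|t|)_+$, whose integral is $h^2$. On an interval of length $2|W|$, the function $\varphi'$ increases by at most $2|W|^\nu$. Thus the second term is at most $h^2|W|^{\nu-1}\le8\delta^2m^{\nu-1}$. □

Let us sum the two terms of (3.1) along a trajectory. Consider random reals $u_0,\dots,u_n$ and random signs $s_1,\dots,s_n$. Assume that $s_k$ is uniform on $\{-1,1\}$ conditionally on $u_0,\dots,u_k,s_1,\dots,s_{k-1}$. Define

$$\begin{gathered}\delta_k=k(u_k-u_{k-1}),\qquad R_k=\sum_{i=1}^kiu_i,\qquad X_k=R_k-\delta_k,\\ W_k=\sum_{i=1}^ks_i\delta_i,\qquad m_k=|W_{k-1}|+|\delta_k|.\end{gathered}\tag{3.2}$$

Let $\rho>0$ satisfy $\mathbf E\sum_{k=1}^n(u_k-u_{k-1})^2\le\rho^2$. Since $W_k$ is a martingale,

$$\mathbf EW_k^2=\mathbf E\sum_{i\le k}\delta_i^2\le k^2\rho^2,\qquad \mathbf Em_k^2\le2k^2\rho^2.\tag{3.3}$$

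The first term is estimated by a discrete local-time argument. It plays the role of the summation inequality in adaptive subgradient methods [7].

**Lemma 4** *We have* $\displaystyle\mathbf E\sum_{k=1}^nA_k^{-\nu}\delta_k^2m_k^{\nu-1}\le2n^{1-\nu}\rho^p\ln(en)$.

*Proof* Let $\Phi$ be the even convex function with $\Phi(0)=0$ and

$$\Phi''(w)=\frac1{|w|+\rho}-\frac1{|w|+n\rho}.$$

Then $\Phi(w)\le|w|\ln n$, and $\Phi''$ is nonincreasing in $|w|$. Averaging over $s_k$ gives

$$\mathbf E\Phi(W_k)-\mathbf E\Phi(W_{k-1})\ge\tfrac12\mathbf E\,\delta_k^2\Phi''(m_k).$$

Since $|\delta_k|\le m_k$, we also have

$$\frac{\delta_k^2}{m_k}\le\rho+\frac{\delta_k^2}{m_k+\rho}\le\rho+\delta_k^2\Phi''(m_k)+\frac{\delta_k^2}{n\rho}.$$

By (3.3), these inequalities yield $\mathbf E\sum_k\delta_k^2/m_k\le2n\rho\ln(en)$. Moreover, $\mathbf E\sum_k\delta_k^2/A_k\le2\rho^2$. The claim follows from Hölder's inequality applied to the products $(\delta_k^2/A_k)^\nu(\delta_k^2/m_k)^{1-\nu}$. □

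The second term of (3.1) appears only when the trajectory is close to the kink. The next lemma bounds it by the function residuals. For $\nu=0$, the residuals control the motion in one direction. Inside a bounded window they therefore control the motion in both directions, as in an upcrossing inequality.

**Lemma 5** *Let $\psi$ be given by (2.3), with arbitrary random $u^*$ and $\sigma\in\partial\varphi(u^*)$. Put $B=\sum_{k=0}^n\psi(u_k)$ and $I=\{k:|X_k|<3m_k\}$. Then*

$$\mathbf E\sum_{k\in I}A_k^{-\nu}|\delta_k|^p\le Cn^{1-\nu}\big(\mathbf EB+\rho^p\big).$$

*Proof* Note that $|R_k|\le4m_k$ for $k\in I$.

*Case $\nu=0$.* Here $\psi(u)=|u|-\sigma u$. By symmetry, we may assume on each realization that $\sigma\ge0$. Then $\psi(u)\ge\max\{-u,0\}$, so the total downward variation of $R_0,\dots,R_n$ is at most $nB$.

Put $\bar m=\max_km_k$. Project the sequence $R_k$ onto $[-6\bar m,6\bar m]$, and let $\omega_k$ be the absolute value of the $k$th increment of the projected sequence. This sequence starts at zero, and its downward variation is also at most $nB$. Hence

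$$\sum_{k=1}^n\omega_k\le2nB+6\bar m .$$

We claim that $|\delta_k|\le\omega_k+2\omega_{k-1}$ for $k\in I$, $k\ge2$. Since $|R_k|\le4\bar m$, we have $\omega_k\ge\min\{k|u_k|,\bar m\}$. If $k|u_k|\ge\bar m$, the claim follows from $|\delta_k|\le\bar m$. Otherwise $|R_{k-1}|\le5\bar m$, so $\omega_{k-1}\ge\min\{(k-1)|u_{k-1}|,\bar m\}$. Then

$$|\delta_k|\le\min\big\{\bar m,\;k|u_k|+2(k-1)|u_{k-1}|\big\}\le\omega_k+2\omega_{k-1}.$$

Adding $|\delta_1|\le\bar m$, we obtain $\sum_{k\in I}|\delta_k|\le6nB+19\bar m$. Finally, by Doob's inequality and (3.3),

$$\mathbf E\bar m\le\mathbf E\max_k|W_k|+\mathbf E\max_k|\delta_k|\le3n\rho .$$

*Case $0<\nu<1$.* The expression $\psi(u)+\psi(\bar u)+|\bar u|^p$ is continuous and positively homogeneous of degree $p$ in $(u,\bar u,u^*)$. By strict convexity of $\varphi$, it vanishes only at the origin. Hence

$$|u|^p\le C\big(\psi(u)+\psi(\bar u)+|\bar u|^p\big).$$

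Apply this to $u=u_k$ and $u=u_{k-1}$ with $\bar u=R_k/A_k$. By convexity, $\psi(\bar u)\le2B/k$. Since $A_k^{-\nu}k^p\le2k^{1-\nu}$, for $k\in I$ we get

$$A_k^{-\nu}|\delta_k|^p\le Ck^{1-\nu}\Big(\psi(u_k)+\psi(u_{k-1})+\frac Bk+\Big(\frac{m_k}{A_k}\Big)^p\Big).$$

By (3.3), $\mathbf E(m_k/A_k)^p\le C\rho^p/k$. It remains to sum over $k$ and use $\sum_{k\le n}k^{-\nu}\le n^{1-\nu}/(1-\nu)$. □

## 4 Segment gradient method

From now on, $f\in\mathcal R_\nu(M)$. Fix a *level* $\lambda\in\mathbb R$. All our procedures work with one common *localizer*, a closed convex set $P\subseteq Q$. Its *center* is $z=\arg\min_Pd$. A *cut* by an affine function $\ell\le f$ is the update

$$P:=\{x\in P:\ \ell(x)+\Psi(x)\le\lambda\}.$$

If $\lambda\ge\tilde f^*$, cuts never remove $x^*$. Since the localizers are nested, any center $z$ and any later center $z'$ satisfy

$$\tfrac12\|z'-z\|^2\le d(z')-d(z).\tag{4.1}$$

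A *procedure* calls the oracle, makes cuts, and returns a convex combination $y$ of the centers that occurred during its run. In particular, $y$ belongs to the localizer from which the run started. Denote by $\Delta$ the increase of $d(z)$ during the run.

**Definition 2** A procedure has *quality* $(\beta,\eta)$ if, for every $\lambda\ge\tilde f^*$ and every initial localizer containing $x^*$,

$$\mathbf E\tilde f(y)-\tilde f^*\le\beta(\lambda-\tilde f^*)+\eta M(\mathbf E\Delta)^{p/2}.\tag{4.2}$$

The *basic procedure* makes one cut by $\ell_z$ and returns the new center $z'$. By (1.3), Lemma 3 and (2.2),

$$f(y)-\ell_x(y)\le2M\|y-x\|^p,\qquad x,y\in E.\tag{4.3}$$

Hence $\tilde f(z')\le\lambda+4M\Delta^{p/2}$, and the basic procedure has quality $(1,4)$.

The following scheme turns any procedure $\mathcal B$ into a new one.

> **Segment Gradient Method** $\mathrm{SGM}(n,K,\mathcal B)$ $\qquad$ (4.4)
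>
> **Initialization.** Run $\mathcal B$ and denote its output by $v_0$. Set $y_0=v_0$, $w_0=0$.
>
> **For** $k=1,\dots,n$ **do:**
>
> 1. Call the oracle at the points $x_{kj}=\frac1{A_k}\big(A_{k-1}y_{k-1}+kv_{k-1}+t_jw_{k-1}\big)$, $j=1,\dots,K$.
> 2. Make a cut by $\bar\ell_k=\frac1K\sum_j\ell_{x_{kj}}$.
> 3. Run $\mathcal B$ and denote its output by $v_k$.
> 4. Draw a new uniform sign $s_k$. Set $h_k=k(v_k-v_{k-1})$, $\ w_k=w_{k-1}+s_kh_k$, and $y_k=\frac1{A_k}(A_{k-1}y_{k-1}+kv_k)$.
>
> **Output:** $y_n$.

The cuts made inside $\mathcal B$ remain in the common localizer. The test points lie within distance $\operatorname{diam}Q$ of $Q$.

**Theorem 1** *There is a constant $C_1\ge1$, depending only on $\nu$, with the following property. If $\mathcal B$ has quality $(\beta,\eta)$, then $\mathrm{SGM}(n,K,\mathcal B)$ has quality*

$$\beta_+=1+\frac{C_1\beta}K,\qquad \eta_+=C_1\left(\frac{\ln(en)}{n^{1+\nu}}+\frac{\eta}{K\,n^{(1+3\nu)/2}}\right).\tag{4.5}$$

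*Proof* Put $y_{0j}=y_0$ and $y_{kj}=y_k+t_jw_k/A_k$ for $k\geq1$. Then

$$A_ky_{kj}=A_{k-1}y_{k-1,j}+kv_k+s_kt_jh_k,\qquad y_{kj}-x_{kj}=(1+s_kt_j)\frac{h_k}{A_k}.$$

Since $0\le1+s_kt_j\le2$, inequality (1.3) gives

$$f(y_{kj})\le\ell_{x_{kj}}(y_{kj})+f[x_{kj};2h_k/A_k].$$

The function $\ell_{x_{kj}}$ is affine and does not exceed $f$. Therefore

$$A_k\ell_{x_{kj}}(y_{kj})\le A_{k-1}f(y_{k-1,j})+k\,\ell_{x_{kj}}(v_k)+s_kt_j\langle\nabla f(x_{kj}),h_k\rangle .$$

The last term has mean zero. Let us average over $j$, sum over $k$, and take expectations. By convexity, $f(y_n)\le\frac1K\sum_jf(y_{nj})$ and $A_n\Psi(y_n)\le\sum_kk\Psi(v_k)$. By Steps 2 and 3, $\bar\ell_k(v_k)+\Psi(v_k)\le\lambda$. Thus

$$A_n\big(\mathbf E\tilde f(y_n)-\lambda\big)\le\mathbf E\sum_{k=1}^ne_k,\qquad e_k=\frac{A_k}K\sum_{j=1}^Kf[x_{kj};2h_k/A_k].\tag{4.6}$$

Next we bound the movement of $v_k$. Let the $k$th *period* extend from the start of the run producing $v_{k-1}$ to the end of the run producing $v_k$. Both points are convex combinations of centers from this period. By (4.1), $\|v_k-v_{k-1}\|^2$ is at most twice the increase of $d(z)$ over the period. Each cut belongs to at most two periods. With $\bar\Delta=\mathbf E\Delta$, we get

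$$\mathbf E\sum_{k=1}^n\|v_k-v_{k-1}\|^2\le4\bar\Delta .\tag{4.7}$$

If $\bar\Delta=0$, all $e_k$ vanish and the claim follows. So assume $\bar\Delta>0$.

Draw $(c,b)$ from $\mu$, independently of the method, and put $u_k=r(v_k)$. By (2.2) and (4.7), we are in the setting (3.2) with $\rho^2=4\bar\Delta$. Moreover,

$$A_k\,r(x_{kj})=X_k+t_jW_{k-1},\qquad \langle c,h_k\rangle=\delta_k .$$

Hence, by homogeneity of $\varphi$,

$$\mathbf Ee_k=\frac{M}{KA_k^{\nu}}\,\mathbf E\sum_{j=1}^K\varphi[X_k+t_jW_{k-1};2\delta_k].$$

Apply Lemmas 3, 4 and 5, with $\psi$ from Lemma 2. In view of (2.4), we obtain

$$\mathbf E\sum_{k=1}^ne_k\le Cn^{1-\nu}\Big(M\bar\Delta^{p/2}\ln(en)+\frac1K\sum_{k=0}^n\big(\mathbf E\tilde f(v_k)-\tilde f^*\big)\Big).\tag{4.8}$$

Let $\Delta_k$ be the increase of $d(z)$ in the run producing $v_k$, so that $\sum_k\Delta_k\le\Delta$. Apply (4.2) to each run of $\mathcal B$, conditionally on the past. By concavity of $t^{p/2}$,

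$$\sum_{k=0}^n\big(\mathbf E\tilde f(v_k)-\tilde f^*\big)\le(n+1)\beta(\lambda-\tilde f^*)+\eta M(n+1)^{1-p/2}\bar\Delta^{p/2}.$$

Substitute this into (4.8) and (4.6), and divide by $A_n\ge n^2/2$. This gives (4.5). □

The first term of $\eta_+$ is the rate of the smoothing technique, up to a logarithm. The second is the classical black-box rate multiplied by $\eta/K$. The two gains $\eta$ and $1/K$ *multiply*, while their costs per iteration only *add*.

## 5 Universal nested method

For $\theta\in[\frac34,1]$ and real $T\ge1$, define the procedure $\mathcal N_\theta(T)$ recursively. If $T\le2$, it is the basic procedure. Otherwise,

$$\mathcal N_\theta(T)=\mathrm{SGM}\big(\lceil T^\theta\rceil,\ \lceil T^{1-\theta}\rceil,\ \mathcal N_\theta(T^{1-\theta})\big).$$

Put $\theta_\nu=1/\chi_\nu$, with $\chi_\nu$ from (1.2). This is the positive root of the polynomial

$$H(\theta)=(1+\nu)\theta^2+\tfrac{1-3\nu}2\,\theta-1 .$$

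Since $H(\frac34)<0<H(1)$, we have $\frac34<\theta_\nu<1$.

**Lemma 6** *Let $T=2^L$, $L\ge1$. The procedure $\mathcal N_\theta(T)$ makes at most $12TL$ oracle calls. If $\frac34\le\theta\le\theta_\nu$ and $L\ge L_0(\nu)$, it has quality $\big(\frac32,\ CL^CT^{-p\theta}\big)$.*

*Proof* Each step of the recursion divides $\log_2T$ by at least four. Hence the number $J$ of nested copies of (4.4) satisfies $4^J\le4L$.

Let $N(S)$ bound the number of calls of $\mathcal N_\theta(S)$. We can take $N(S)=1$ for $S\le2$, and otherwise

$$\frac{N(S)}S\le4+3\,\frac{N(S^{1-\theta})}{S^{1-\theta}} .$$

Therefore $N(T)\le3^{J+1}T\le12TL$.

Put $\Lambda=16\ln(2eT)$. Consider a procedure $\mathcal N_\theta(S)$ occurring in the recursion and containing $j$ nested copies of (4.4). We prove by induction that it has quality

$$\big((2C_1)^j,\ (2C_1)^j\Lambda S^{-p\theta}\big).$$

For $j=0$ this holds because $S^{p\theta}\le4$. For the induction step, use (4.5). The first term in $\eta_+$ is at most $C_1\Lambda S^{-p\theta}$. In the second term, the exponent of $S$ is

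$$-(1-\theta)p\theta-(1-\theta)-\tfrac{1+3\nu}2\,\theta=-p\theta+H(\theta)\le-p\theta .$$

The bound for $\beta_+$ is immediate, so the induction is complete.

Finally, $(2C_1)^J\le CL^C$. In the outermost copy $K\ge T^{1-\theta_\nu}$. Hence (4.5) gives $\beta_+\le1+CL^CT^{\theta_\nu-1}$, which is at most $\frac32$ for large $L$. □

It remains to choose $\lambda$ and $\theta$. For both, a logarithmic number of trial values is enough.

> **Universal Nested Method** $\qquad$ (5.1)
>
> **Initialization.** Choose an integer $L\ge1$ and set $T=2^L$. Find $\bar y\in\arg\min_Q(\ell_{x_0}+\Psi)$, and set $G_0=f(\bar y)-\ell_{x_0}(\bar y)$.
>
> **Repeat** $5L$ **times:**
>
> 1. For all $i=0,\dots,2L$ and $j=0,\dots,L$, run $\mathcal N_\theta(T)$ from the localizer $P=Q$, with $\lambda=\tilde f(\bar y)-2^{-i}G_0$ and $\theta=\frac34+\frac j{4L}$. Discard a run if its localizer becomes empty.
> 2. Replace $\bar y$ by the point with the smallest value of $\tilde f$ among $\bar y$ and the outputs of these runs.
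>
> **Output:** $\bar y$.

**Theorem 2** *Method (5.1) makes at most $400\,T\log_2^4T$ oracle calls. For every $\nu\in[0,1)$, every $M>0$ and every $f\in\mathcal R_\nu(M)$, its output satisfies*

$$\mathbf E\tilde f(\bar y)-\tilde f^*\le C(\log_2T)^C\,\frac{MD^{(1+\nu)/2}}{T^{(1+\nu)/\chi_\nu}},\tag{5.2}$$

*where $C$ depends only on $\nu$.*

*Proof* There are at most $30L^3$ runs. Each takes at most $12TL+1$ calls, including the evaluation of its output. The initialization takes two calls. This proves the first claim.

Denote $G=\tilde f(\bar y)-\tilde f^*$. This value never increases. By the choice of the initial point and (4.3),

$$G\le G_0\le4MD^{p/2}.$$

This proves (5.2) for $L<L_0(\nu)$, and also when $G_0=0$. Assume that neither is the case.

One of the trial values of $\theta$ lies in $[\theta_\nu-\frac1{4L},\theta_\nu]$. For this value $T^{-p\theta}\le2T^{-p\theta_\nu}$. If $G\ge T^{-2}G_0$, then some $i\le2L$ satisfies $G/2<2^{-i}G_0\le G$, so that $0\le\lambda-\tilde f^*\le G/2$. Apply Lemma 6 to the corresponding run, noting that $\Delta\le D$. If $G<T^{-2}G_0$, use monotonicity instead. In both cases the next residual $G_+$ satisfies, conditionally on the past,

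$$\mathbf EG_+\le\tfrac34G+CL^CMD^{p/2}T^{-p\theta_\nu}+T^{-2}G_0 .$$

Iterating this inequality gives (5.2), since $(3/4)^{5L}\le T^{-2}$ and $p\theta_\nu\le2$. □

Running (5.1) with $L=1,2,\dots$ and keeping the best point removes its only parameter. We then reach expected accuracy $\epsilon$ after

$$\tilde O\Big(\big(MD^{(1+\nu)/2}/\epsilon\big)^{\chi_\nu/(1+\nu)}\Big)$$

oracle calls. Together with Lemma 1, this gives (1.2).

Let us check that the improvement over (1.1) is strict for every $\nu<1$. We need $\chi_\nu-1<\frac{1-\nu}{1+3\nu}$. The equation $H(1/\chi_\nu)=0$ can be written as

$$\chi_\nu-1=\frac{1-\nu}2\cdot\frac{\chi_\nu}{\chi_\nu+1+\nu}.\tag{5.3}$$

So the required inequality is equivalent to $(3\nu-1)\chi_\nu<2(1+\nu)$. This is true because (5.3) implies $\chi_\nu<\frac32$.

For $\nu=0$, one, two and three nested copies of (4.4), with suitably balanced parameters, give the exponents $\frac32$, $\frac{13}{10}$ and $\frac{59}{46}\approx1.283$. Thus three copies already come close to the limit $\chi_0\approx1.281$.

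*Remark 1* If $d$ is differentiable, there is no need to store all cuts. Associate with a center $z$ the half-space $\{x:\langle\nabla d(z),x-z\rangle\ge0\}$, which contains its localizer. Keep this half-space for the current center. For each active copy of (4.4), keep its latest cut and the half-spaces of the centers at which its unfinished periods began (there are at most two).

Then $d(z)$ is still nondecreasing, and $v_k$ still satisfies the $k$th cut. Inequality (4.1) holds between the first center of a period and all its other centers, so (4.7) holds with 16 in place of 4. The proofs are otherwise unchanged, and each auxiliary problem has only $O(\log\log T)$ constraints besides $x\in Q$.

## 6 Lower complexity bound

For comparison, we show that the exponent for $\nu=0$ cannot be smaller than one. The argument is the standard one with a randomly rotated chain; see [16].

**Theorem 3** *Let $Q$ be the Euclidean unit ball and $\Psi=0$. Fix $N\ge1$ and $\bar R\ge1$, and let $\dim E$ be large enough. For every randomized method making $N$ oracle calls at points of norm at most $\bar R$, there is $f\in\mathcal R_0(1)$ for which its output $y\in Q$ satisfies*

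$$\mathbf Ef(y)-\min_Qf\ge\frac1{4(N+1)} .$$

*Proof* Put $m=N+1$, $\alpha=m^{-1/2}$ and $\zeta=\alpha/(3m)$. Choose a uniformly random orthonormal system $a_1,\dots,a_m$. Let $\xi_0(x)=\alpha$, $\xi_i(x)=\langle a_i,x\rangle$, and

$$f_k(x)=\alpha\sum_{i=1}^k\big(\xi_{i-1}(x)-\xi_i(x)-\zeta\big)_+,\qquad f=f_m .$$

Up to an affine function, $f=\frac1m\sum_i\big|\frac{\sqrt m}2(\xi_{i-1}-\xi_i-\zeta)\big|$. Hence $f\in\mathcal R_0(1)$. Its minimum on $Q$ is zero, attained at $\alpha\sum_ia_i$. Let the oracle return the sum of the gradients of the strictly positive terms.

Run the method, answering its $k$th call according to $f_k$. Denote the test points by $x_1,\dots,x_N$ and the output by $x_m$. The point $x_k$ depends only on $a_1,\dots,a_{k-1}$ and on the randomness of the method. Therefore

$$\mathbf E\,\xi_i(x_k)^2\le\frac{\bar R^2}{\dim E-N},\qquad i\ge k .$$

In large dimension, with probability at least $\frac12$, all these values satisfy $|\xi_i(x_k)|\le\zeta/3$. On this event, the terms with $i>k$ vanish near $x_k$, so all answers agree with $f$. Moreover,

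$$f(x_m)\ge\alpha(\alpha-\zeta/3-m\zeta)\ge\frac1{2m}.$$

Since $f\ge0$, averaging over the orthonormal system completes the proof. □

Thus the dimension-free black-box exponent for Lipschitz sums of ridge functions lies between $1$ and $(1+\sqrt{17})/4$. Its exact value remains open. We have not optimized the constants or the logarithmic factors, and the method has not been tested numerically.
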